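# A Short Proof of the Optimal Policy Structure in an Approximate Two-Depot Model of Pricing and Empty Container Repositioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Lee and Lee characterized the optimal policy of a three-variable approximate dynamic program for pricing and empty container repositioning between two ports. Their main theorem assumes concave revenues, repositioning costs above holding costs, and that it does not pay to lease containers in order to reposition them. We give a short, self-contained proof under these assumptions. The optimal inventory position is obtained by projecting one number onto two intervals in turn, and the resulting formula contains all the cases of the theorem. The argument uses ordinary concavity and needs no derivatives, lattice theory or partition of the state space. It also gives an explicit four-threshold policy when the leasing assumption is dropped. Separately, we recover the accompanying $L^\natural$-concavity and sensitivity results from one elementary exchange inequality.

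Key words: Empty container repositioning; dynamic pricing; threshold policy; concavity; $L^\natural$-concavity.

## 1 Introduction

A liner that carries more cargo in one direction than in the other accumulates containers at one end of its route and runs short at the other. It can respond by shipping containers back empty, by leasing, or by changing its freight rates. Lu, Lee and Lee (2019), hereafter LLL, combine these decisions in a stochastic dynamic program for two ports. They replace the containers in transit by predetermined quantities and obtain an approximate model with three state variables.

Their main structural result, Theorem 3, describes the optimal policy of that model by two target inventory positions and a price vector that depends on a single variable. They first transform the state and establish $L^\natural$-concavity. They then prove that the continuation value is continuously differentiable, using the envelope theorem and a smoothing result of Zhu and Thonemann (2009). Finally, a subgradient condition divides the state space into four regions, two of which are solved in three subcases each.

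In this paper we obtain the theorem without these steps. Start from the inventory position that results if no empty container is moved. Project it onto the interval between the two targets, and then onto the interval of positions that can be reached with idle containers. We show that, under the assumptions of LLL, the resulting position is optimal.

The paper makes three contributions, all for the approximate model with concave revenues and repositioning costs above holding costs. (1) Under the leasing assumption of LLL, we prove their main theorem as one formula, using only concavity and a lemma on unimodal functions of one variable. Their differentiability and continuous-noise assumptions are not needed. (2) We derive their $L^\natural$-concavity lemma and both sensitivity theorems from one inequality, which we prove directly. (3) We determine an optimal policy when the leasing assumption fails.

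Section 2 discusses earlier work and Section 3 states the model. Section 4 contains the structural results, Section 5 removes the leasing assumption, and Section 6 concludes. The proofs are in the appendices. A reader interested only in the main theorem needs Lemma 1, Lemma B.1 and the proof of Theorem 3.

## 2 Literature Review

Dynamic repositioning between two depots with exogenous demand was analyzed by Song (2007) and Ng et al. (2012). LLL add pricing and multi-period transit times, and theirs is the only earlier proof of the present theorem that we know. We take from them the model, the separation of pricing from repositioning, the definition of the two targets, and the transformed state in Lemma 2. Their Lemma C.1 already records ordinary concavity and the cancellation of opposite empty flows. We show that these two facts suffice for the policy structure.

Two-threshold policies are classical when a state can be adjusted in either direction at a linear cost. They appear in cash management (Eppen and Fama, 1969), in investment (Eberly and Van Mieghem, 1997), and in vehicle sharing between two regions (He et al., 2020). Federgruen et al. (2020) allow fixed costs and capacity limits. Our Lemma B.1 is a form of the standard argument for such policies. The container problem looks different because its adjustment cost depends on both realized demands. Under the leasing assumption, however, this dependence changes only the interval over which one optimizes.

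The sensitivity results belong to the literature on supermodularity (Topkis, 1998) and $L^\natural$-concavity (Zipkin, 2008; Pang et al., 2012), surveyed by Chen and Li (2021). Adding a coordinate and writing a function in terms of pairwise differences is a standard device (Murota, 2003). The exchange inequality in Appendix A is a special case of the contraction property of nonlinear Dirichlet forms, which goes back to Bénilan and Picard (1979); see also Puchert (2025). This part of our paper condenses the lattice argument of LLL and rests on the same mechanism. No result from these works is assumed in our proofs.

## 3 The Model

A liner owns $N$ containers and serves two ports in periods $t=1,\dots,T$, with discount factor $\alpha\in(0,1]$. The state is $(x,d^1,d^2)$. Here $x$ and $N-x$ are the inventory positions of ports 1 and 2, including inbound containers, and $d^i$ is the realized demand leaving port $i$. The liner sends $u^i\ge0$ empty containers from port $i$ at unit cost $c_t$. The position of port 1 then becomes

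$$y=v-u^1+u^2,\qquad\text{where } v=x-d^1+d^2 .$$

The liner also sets the next prices. Equivalently, it chooses expected demands $\boldsymbol\lambda=(\lambda^1,\lambda^2)$ in a product $\Lambda_{t+1}$ of two compact intervals. The next state is $(y,\boldsymbol\lambda+\boldsymbol\epsilon_{t+1})$, and the expected revenue in direction $i$, net of handling costs, is $\rho^i_{t+1}(\lambda^i)$.

Port $i$ has a holding cost $h^i_t\ge0$ and a leasing cost $b^i_t\ge0$. The approximation replaces the containers still in transit to port $i$ by a constant $m^i_t$. In the notation of LLL, $m^i_t=\sum_{l=1}^{L-1}\bar z^i_{l,t}$, where $L$ is the transit time, so $m^i_t=0$ when $L=1$. A position $s$ after loading costs

$$\hat G^i_t(s)=h^i_t\,(s-m^i_t)^++b^i_t\,(m^i_t-s)^+ .$$

The following assumptions are in force throughout. They are implied by those of LLL.

**Assumption 1.** *Expected demand is strictly decreasing in price. The noise vectors $\boldsymbol\epsilon_t$ have mean zero and are independent across periods.*

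**Assumption 2.** *Each $\rho^i_t$ is concave and continuous on its interval.*

**Assumption 3.** *$c_t>h^i_t$ for all $t$ and $i$.*

The approximate dynamic program, equation (9) of LLL, is

$$J_{T+1}(x,\mathbf d)=-\hat G^1_{T+1}(x-d^1)-\hat G^2_{T+1}(N-x-d^2),\tag{1}$$

$$H_t(y)=\alpha\max_{\boldsymbol\lambda\in\Lambda_{t+1}}\Big\{\rho^1_{t+1}(\lambda^1)+\rho^2_{t+1}(\lambda^2)+\mathbb E\,J_{t+1}(y,\boldsymbol\lambda+\boldsymbol\epsilon_{t+1})\Big\},\tag{2}$$

$$\begin{aligned}J_t(x,\mathbf d)=\max_{u^1,u^2\ge0}\Big\{&H_t(v-u^1+u^2)-c_t(u^1+u^2)\\&-\hat G^1_t(x-d^1-u^1)-\hat G^2_t(N-x-d^2-u^2)\Big\}.\end{aligned}\tag{3}$$

We use these formulas for all $(x,\mathbf d)\in\mathbb R^3$, which does not change the values at states with nonnegative demand. Time subscripts are omitted when the period is clear.

## 4 Analysis of the Approximate Model

Theorems 1–3 are numbered as in LLL.

### 4.1 Preliminaries

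The first lemma contains all that the main theorem needs from the recursion.

**Lemma 1.** *The functions $J_t$ and $H_t$ are finite, concave and bounded above. The sets of maximizers in (2) and (3) are nonempty and compact.*

For the second lemma, put $\mathbf v=(-d^1,\ x-d^1,\ x-d^1+d^2)$ and $V_t(\mathbf v)=J_t(x,\mathbf d)$. A function $V$ is *$L^\natural$-concave* if $(\zeta,\mathbf v)\mapsto V(\mathbf v-\zeta\mathbf 1)$ is supermodular, where $\mathbf 1$ is the vector of ones.

**Lemma 2.** *$V_t$ is $L^\natural$-concave for $t=1,\dots,T+1$.*

### 4.2 Monotone Properties of the Optimal Policy

Let $\boldsymbol\lambda^*(y)$ and $\mathbf u^*(x,\mathbf d)$ be the lexicographically smallest maximizers in (2) and (3). By Lemma A.1(iii), they are also the componentwise smallest ones. Let $\mathbf p^*_{t+1}(y)$ be the price vector corresponding to $\boldsymbol\lambda^*(y)$.

**Theorem 1.** *The optimal prices depend on the state and the repositioning quantities only through $y$. For every $\omega>0$,*

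$$0\le\lambda^{1*}(y+\omega)-\lambda^{1*}(y)\le\omega,\qquad-\omega\le\lambda^{2*}(y+\omega)-\lambda^{2*}(y)\le0 .$$

*In particular, $p^{1*}_{t+1}$ is nonincreasing and $p^{2*}_{t+1}$ is nondecreasing in $y$.*

A port with more containers thus charges weakly less for outbound cargo. The next theorem ranks the effects of the three state variables on repositioning.

**Theorem 2.** *(i) For every $\omega>0$,*

$$\begin{aligned}u^{1*}(x,d^1,d^2)&\le u^{1*}(x,d^1,d^2+\omega)\le u^{1*}(x+\omega,d^1,d^2)\\&\le u^{1*}(x,d^1-\omega,d^2)\le u^{1*}(x,d^1,d^2)+\omega .\end{aligned}$$

*(ii) If $u^{2*}=0$ at $(x+\omega,d^1,d^2)$ and at $(x,d^1-\omega,d^2)$, the third inequality is an equality.*

### 4.3 The Structure of the Approximate Optimal Policy

After demand has been served, the numbers of idle containers at the two ports are

$$a^1=(x-d^1-m^1)^+,\qquad a^2=(N-x-d^2-m^2)^+ .$$

LLL assume that it is not optimal to lease containers in order to reposition them. We need only the following weak form of their assumption.

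**Assumption 4.** *In each period and state, problem (3) has a maximizer with $u^1\le a^1$ and $u^2\le a^2$.*

Call $s\in[-\infty,\infty]$ a *peak* of $f:\mathbb R\to\mathbb R$ if $f$ is nondecreasing on $\{y\le s\}$ and nonincreasing on $\{y\ge s\}$. Every concave function has a peak. Any maximizer is one, and a concave function without a maximizer is monotone. Define

$$f_O(y)=H_t(y)+(c-h^1)y,\qquad f_I(y)=H_t(y)-(c-h^2)y .$$

These concave functions do not depend on the state.

**Theorem 3.** *Suppose that Assumption 4 also holds. Let $s_O$ and $s_I$ be any peaks of $f_O$ and $f_I$. Then $s_I\le s_O$, and in every state it is optimal to reposition*

$$u^1=\min\{a^1,\ (v-s_O)^+\},\qquad u^2=\min\{a^2,\ (s_I-v)^+\}\tag{4}$$

*and to charge $\mathbf p^*_{t+1}(v-u^1+u^2)$.*

In words, the liner moves the inventory position toward $[s_I,s_O]$ and stops when it gets there or runs out of idle containers.

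To recover the form given by LLL, including their treatment of ties, let $\bar v$ be the largest peak of $f_O$ and $\underline v$ the smallest peak of $f_I$. Their four regions are

$$\begin{aligned}\Omega_1&=\{a^1>0,\ a^2>0,\ \underline v\le v\le\bar v\},&\Omega_2&=\{a^1>0\}\cap\{v>\bar v\text{ or }a^2=0\},\\ \Omega_4&=\{a^1=a^2=0\},&\Omega_3&=\{a^2>0\}\cap\{v<\underline v\text{ or }a^1=0\}.\end{aligned}$$

**Corollary 1.** *Under Assumption 4, the following net quantity $u=u^1-u^2$ and the prices $\mathbf p^*_{t+1}(y)$ are optimal.*

| Region | Condition | $u$ | $y$ |
|---|---|---|---|
| $\Omega_1\cup\Omega_4$ | none | $0$ | $v$ |
| $\Omega_2$ | $v\le\bar v$ | $0$ | $v$ |
| $\Omega_2$ | $v>\bar v$ and $d^2+m^1<s_O$ | $v-s_O$ | $s_O$ |
| $\Omega_2$ | otherwise | $a^1$ | $d^2+m^1$ |
| $\Omega_3$ | $v\ge\underline v$ | $0$ | $v$ |
| $\Omega_3$ | $v<\underline v$ and $d^1+m^2<N-s_I$ | $v-s_I$ | $s_I$ |
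| $\Omega_3$ | otherwise | $-a^2$ | $N-d^1-m^2$ |

With $m^1=m^2=0$, this is Theorem 3 of LLL as printed. When the in-transit constants are positive, the printed statement must be read with positions measured net of them, as in our table.

To see that the constants matter, take $T=\alpha=1$, $c=2$, $h^i=1$, $b^i=3$ and $m^1>0$. By (1) and (2), $H_1$ is 4-Lipschitz and $H_1(y)+4y$ is bounded above, so $\bar v<\infty$. Repositioning a leased container costs 5 and gains at most 4, so it is strictly suboptimal and Assumption 4 holds. Yet if $0<x-d^1<m^1$ and $d^2>\max\{N-x,\bar v\}$, the table without the constants would reposition $x-d^1$ containers, all of them leased.

The inequality $s_I\le s_O$ is Proposition 1 of LLL. Their Proposition 2 also follows from Lemma B.1(i): with the data of later periods fixed, $s_O$ is nondecreasing in $c_t-h^1_t$ and $s_I$ is nonincreasing in $c_t-h^2_t$.

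## 5 Extension: Repositioning Leased Containers

If leasing is much cheaper at one port, Assumption 4 can fail. Each direction then has a second threshold, beyond which it pays to ship leased containers.

For $\ell\le k$, write $[s]_\ell^k=\min\{\max\{s,\ell\},k\}$ for the projection of $s$ onto $[\ell,k]$. For each real $\theta$, fix a peak $s(\theta)$ of $H_t(y)+\theta y$. By Lemma B.1(i), $s(\theta)$ is nondecreasing in $\theta$.

**Proposition 1.** *Under Assumptions 1–3 alone, let*

$$U=\big[d^2+m^1\big]_{s(c-h^1)}^{s(c+b^1)},\qquad D=\big[N-d^1-m^2\big]_{s(-c-b^2)}^{s(h^2-c)} .$$

*In every state it is optimal to reposition $u^1=(v-U)^+$ and $u^2=(D-v)^+$, and to charge $\mathbf p^*_{t+1}(v-u^1+u^2)$.*

Under this policy, $u^1$ depends on $x$ and $d^1$ only through $x-d^1$. It therefore satisfies the equality in Theorem 2(ii) with no condition on the direction of repositioning.

## 6 Concluding Remarks

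The two-target policy of the approximate model follows from concavity of the continuation value and linearity of the cost of moving idle containers. Pricing enters the argument only through that concavity. We use lattice arguments only for $L^\natural$-concavity and the sensitivity bounds.

As in LLL, the results apply to the exact shipping model when the transit time is one period, and to the approximation otherwise. We do not address the quality of the approximation. The projection argument also depends on there being two ports, since only then is the allocation of containers described by a single number.

# Appendices

## A An Exchange Inequality

This appendix is used only for Lemma 2 and Theorems 1 and 2. A function $F:\mathbb R^n\to\mathbb R\cup\{-\infty\}$ has property (E) if, for all $\mathbf z,\mathbf z'$ and all $\omega\in(0,\infty]$,

$$F(\mathbf z+\boldsymbol\eta)+F(\mathbf z'-\boldsymbol\eta)\ge F(\mathbf z)+F(\mathbf z'),\qquad\text{where }\eta_i=[z_i'-z_i]_0^\omega .\tag{E}$$

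For $\omega=\infty$, the points on the left are $\mathbf z\vee\mathbf z'$ and $\mathbf z\wedge\mathbf z'$. Hence (E) implies supermodularity. Since $\boldsymbol\eta$ depends only on $\mathbf z'-\mathbf z$, the property is preserved by translations, sums and expectations.

**Lemma A.1.** *(i) If $f:\mathbb R\to\mathbb R\cup\{-\infty\}$ is concave, then $f(z_i-z_j)$ has (E).*

*For (ii) and (iii), let $F(\mathbf z,\mathbf w)$ have (E). Suppose that for each $\mathbf z$ its maximum over $\mathbf w$ is finite and has a lexicographically smallest maximizer $\mathbf w(\mathbf z)$.*

*(ii) The function $\max_{\mathbf w}F(\mathbf z,\mathbf w)$ has (E).*

*(iii) If $\mathbf 0\le\mathbf z'-\mathbf z\le\omega\mathbf 1$, then $\mathbf 0\le\mathbf w(\mathbf z')-\mathbf w(\mathbf z)\le\omega\mathbf 1$. Moreover, $\mathbf w(\mathbf z)$ is the componentwise smallest maximizer.*

*Proof.* (i) Put $s=z_i-z_j$ and $s'=z_i'-z_j'$. Projection is nondecreasing and 1-Lipschitz, so $\eta_i-\eta_j=\beta(s'-s)$ for some $\beta\in[0,1]$. The left side of (E) is then $f((1-\beta)s+\beta s')+f(\beta s+(1-\beta)s')$, which is at least $f(s)+f(s')$.

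(ii) Write $\mathbf w=\mathbf w(\mathbf z)$ and $\mathbf w'=\mathbf w(\mathbf z')$. Apply (E) to $(\mathbf z,\mathbf w)$ and $(\mathbf z',\mathbf w')$, and bound each term on the left by its maximum over the second argument.

(iii) Put $\xi_i=[w_i'-w_i]_0^\omega$. The same application of (E) now reads

$$F(\mathbf z',\mathbf w+\boldsymbol\xi)+F(\mathbf z,\mathbf w'-\boldsymbol\xi)\ge F(\mathbf z',\mathbf w')+F(\mathbf z,\mathbf w).$$

Thus $\mathbf w+\boldsymbol\xi$ is optimal at $\mathbf z'$ and $\mathbf w'-\boldsymbol\xi$ is optimal at $\mathbf z$. In the lexicographic order, this gives $\mathbf w+\boldsymbol\xi\succeq\mathbf w'$ and $\mathbf w'-\boldsymbol\xi\succeq\mathbf w$, so $\mathbf w'-\mathbf w=\boldsymbol\xi$. Finally, by supermodularity the componentwise minimum of two maximizers at $\mathbf z$ is again a maximizer, which proves the last claim. $\square$

## B Technical Lemma

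**Lemma B.1.** *Let $f,g:\mathbb R\to\mathbb R$ have peaks $\sigma$ and $\tau$, respectively.*

*(i) If $f-g$ is strictly increasing, then $\tau\le\sigma$.*

*(ii) Let $\tau\le\sigma$ and $v\in\mathbb R$. If $F-f$ is constant on $(-\infty,v]$ and $F-g$ is constant on $[v,\infty)$, then $[v]_\tau^\sigma$ is a peak of $F$.*

*Proof.* (i) If $\sigma<\tau$, then $f-g$ is nonincreasing on $(\sigma,\tau)$, a contradiction.

(ii) Let $s=[v]_\tau^\sigma$. Up to $\min\{s,v\}$, the function $F$ follows $f$ and is nondecreasing, because $s\le\sigma$. If $s>v$, then $s=\tau$, so between $v$ and $s$ it follows $g$ and is still nondecreasing. Symmetrically, $F$ is nonincreasing from $s$ on. $\square$

## C Proofs of Main Results

**Proof of Lemma 1.** We show by backward induction that $J_t$ and $H_t$ are concave and lie between $-C(1+\|\cdot\|)$ and $C$, where $C$ denotes a constant that may change at each step. This holds for (1).

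Suppose it holds for $J_{t+1}$. The noise is integrable, so the objective in (2) is finite, and it is jointly concave in $(y,\boldsymbol\lambda)$. Partial maximization over a convex set preserves concavity, and $\Lambda_{t+1}$ is compact, so the claim holds for $H_t$. The objective in (3) is then jointly concave. It is at most $C-c(u^1+u^2)$, and $\mathbf u=\mathbf 0$ gives the lower bound. Hence the claim holds for $J_t$.

Finite concave functions on a Euclidean space are continuous, so both objectives are continuous. Their sets of maximizers are nonempty and compact because $\Lambda_{t+1}$ is compact and $c>0$. $\square$

**Proof of Lemma 2.** For $\mathbf z=(z_0,z_1,z_2,z_3)$, define

$$K_t(\mathbf z)=J_t(z_2-z_1,\ z_0-z_1,\ z_3-z_2),$$

so that $K_t(\zeta,\mathbf v)=V_t(\mathbf v-\zeta\mathbf 1)$. It suffices to show that $K_t$ has (E). For $K_{T+1}(\mathbf z)=-\hat G^1(z_2-z_0)-\hat G^2(N+z_1-z_3)$, this follows from Lemma A.1(i). For $t\le T$, substitute $w_1=z_0+u^1$ and $w_2=z_3+u^2$ in (3):

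$$\begin{aligned}K_t(\mathbf z)=\max_{w_1\ge z_0,\ w_2\ge z_3}\big\{&H_t(w_2-w_1)-c(w_1-z_0)-c(w_2-z_3)\\&-\hat G^1(z_2-w_1)-\hat G^2(N+z_1-w_2)\big\}.\end{aligned}\tag{5}$$

Each term is a concave function of a difference of two coordinates. So is each constraint, written as a penalty with values $0$ and $-\infty$. Parts (i) and (ii) of Lemma A.1 complete the proof. $\square$

**Proof of Theorem 1.** Problem (2) has $y$ as its only parameter. Set $\rho^i=-\infty$ outside its interval, and consider

$$\rho^1(z_0-z_1)+\rho^2(z_3-z_2)+\mathbb E\,K_{t+1}(z_0+\epsilon^1,\ z_1,\ z_2,\ z_3+\epsilon^2).$$

This function has (E). With parameters $(z_1,z_2)=(0,y)$ and decisions $(z_0,z_3)=(\lambda^1,y+\lambda^2)$, it is the objective in (2). By Lemma A.1(iii), raising $y$ by $\omega$ raises both $\lambda^{1*}$ and $y+\lambda^{2*}$ by amounts in $[0,\omega]$. The statement about prices follows from Assumption 1. $\square$

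**Proof of Theorem 2.** (i) Take $\mathbf z=(0,\mathbf v)$ in (5), so that $w_1=u^1$. The four states correspond, in order, to

$$\mathbf v,\qquad\mathbf v+(0,0,\omega),\qquad\mathbf v+(0,\omega,\omega),\qquad\mathbf v+(\omega,\omega,\omega).$$

Apply Lemma A.1(iii) to each consecutive pair, and to the first and last.

(ii) If $u^{2*}=0$, then $u^{1*}$ is the smallest maximizer of $H_t(x-d^1+d^2-u)-cu-\hat G^1(x-d^1-u)$ over $u\ge0$. This function is the same at the two states. $\square$

**Proof of Theorem 3.** By Lemma 1, $f_O$ and $f_I$ have peaks. Their difference has slope $2c-h^1-h^2>0$, so $s_I\le s_O$ by Lemma B.1(i).

By Assumption 4, we may restrict (3) to $0\le u^i\le a^i$. On this box, each container sent from port $i$ costs $c$ and saves $h^i$. Up to a constant, the objective is therefore

$$H_t(y)-(c-h^1)u^1-(c-h^2)u^2,\qquad y=v-u^1+u^2\in[v-a^1,\ v+a^2].$$

Both net costs are positive, so the cheapest way to reach $y$ is $u^1=(v-y)^+$ and $u^2=(y-v)^+$. It remains to maximize

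$$F(y)=H_t(y)-(c-h^1)(v-y)^+-(c-h^2)(y-v)^+$$

over $[v-a^1,v+a^2]$. Up to constants, $F$ equals $f_O$ for $y\le v$ and $f_I$ for $y\ge v$. By Lemma B.1(ii), $[v]_{s_I}^{s_O}$ is a peak of $F$. A function with a peak is maximized over a compact interval at the projection of that peak. Hence

$$y^*=\Big[\,[v]_{s_I}^{s_O}\Big]_{v-a^1}^{v+a^2}$$

is optimal. The quantities $(v-y^*)^+$ and $(y^*-v)^+$ are those in (4), and $\mathbf p^*_{t+1}(y^*)$ is optimal by (2). $\square$

**Proof of Corollary 1.** If $\underline v\le v\le\bar v$, formula (4) with the peaks $\bar v$ and $\underline v$ gives $u=0$. Otherwise, use (4) with $s_O$ and $s_I$. It gives $u=\min\{a^1,v-s_O\}$ for $v>\bar v$ and $u=-\min\{a^2,s_I-v\}$ for $v<\underline v$. The table records which term attains each minimum, using $v-a^1=d^2+m^1$ when $a^1>0$ and $v+a^2=N-d^1-m^2$ when $a^2>0$. $\square$

**Proof of Proposition 1.** The cost in (3) increases with $u^i$ at rate at least $c-h^i>0$. The cheapest way to reach $y$ is thus again $u^1=(v-y)^+$ and $u^2=(y-v)^+$. Up to constants, the resulting objective $F(y)$ equals

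$$f(y)=H_t(y)+cy-\hat G^1(y-d^2)\quad\text{for }y\le v,$$

$$g(y)=H_t(y)-cy-\hat G^2(N-d^1-y)\quad\text{for }y\ge v.$$

Regard $f$ and $g$ as functions on $\mathbb R$. The slope of $f-H_t$ is $c+b^1$ to the left of $d^2+m^1$ and $c-h^1$ to the right, so $U$ is a peak of $f$ by Lemma B.1(ii). The slope of $g-H_t$ is $h^2-c$ to the left of $N-d^1-m^2$ and $-c-b^2$ to the right, so $D$ is a peak of $g$.

Since $D\le s(h^2-c)\le s(c-h^1)\le U$, the same lemma shows that $y^*=[v]_D^U$ is a peak of $F$. This peak is finite because $F(y)\le C-c|y-v|$, so it is a maximizer. Finally, $(v-y^*)^+=(v-U)^+$ and $(y^*-v)^+=(D-v)^+$. $\square$
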